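\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}
\usepackage[letterpaper]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Reweighted Anderson-Darling Tests on the Logit Scale:\\
Short Proofs for the Eigensystem and the Optimal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits Liu's large-sample theory for the Anderson-Darling test with weight function $1/[t(1-t)]^2$ and makes three contributions. The first is a short, self-contained proof of the main theorem of that theory, which determines the eigensystem of the limiting covariance kernel. On the logit scale every eigenfunction is a sine wave, and one monotone equation for its phase gives all the eigenvalues. The second is a derivation of the minimum-variance weight function, in a few lines, from the same lemma. The third is an exact formula for the minimum-variance weights of the underlying quadratic statistic at each sample size $n\ge3$, which justifies the passage to the limit.
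\end{abstract}

\section{Introduction}\label{s:intro}

A standard way to test whether a sample comes from a specified continuous distribution is to integrate a weighted squared difference between the empirical and the hypothesized distribution functions. On the probability scale, the weight $1$ gives the Cram\'er-von Mises test and the weight $1/[t(1-t)]$ gives the test of \citet{AD52}. Large-sample critical values depend on the eigenvalues of a weighted Brownian bridge kernel, which are known explicitly only for special weights; see \citet{HK24} for a review.

\citet{Liu23} proposed the weight $1/[t(1-t)]^2$, obtaining a test close to that of \citet{Zhang02}. Theorem 4 of his paper singles out this weight by a minimum-variance criterion. Theorem 5, which we take as its main theorem, solves the resulting eigenvalue problem on $[\varepsilon,1-\varepsilon]$. The proof there solves a differential equation with variable coefficients, by computer algebra or a trial solution. It then separates two ranges of the eigenvalue and substitutes the general solution into the integral equation with the help of eight indefinite integrals. Finally, it recovers the boundary conditions from a determinant and appeals to Sturm-Liouville theory.

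The first goal of this paper is to prove that theorem in full without any of these steps. A logit substitution makes the kernel exponential. Splitting the integral at the diagonal then gives a constant-coefficient equation together with its boundary conditions. The left condition fixes the phase of a sine wave, and the right condition fixes its frequency.

Each ingredient is classical. The substitution is the transformation of \citet{Doob42,Doob49} from the Brownian bridge to the Ornstein-Uhlenbeck process. It was used for weighted supremum statistics by \citet{AD52} and \citet{CB12}, and for weighted integrals by \citet{CH88}. The closest earlier work is the textbook solution of the eigenvalue problem for the exponential kernel \citep{DR58,VT68}; see also \citet[Appendix A]{CP14}. As will be seen, Liu's theorem is that result in other coordinates. We prove it here instead of quoting it. The textbook derivation also distinguishes ranges of the eigenvalue and substitutes a two-parameter solution into the integral equation. We avoid both steps by working with a phase, as in the method of \citet{Pruefer26} and the usual treatment of the square well in quantum mechanics. We know of no earlier proof of Liu's theorem along these lines.

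The second goal is to obtain the optimal weight function from the same lemma. On the logit scale, this is the problem of estimating a mean under exponential correlation, for which constant weights are optimal apart from end effects \citep{Gren50}.

The last goal concerns the limit $n\to\infty$ in the weight problem, which \citet{Liu23} takes formally in the Lagrange equations. We solve these equations exactly for each $n\ge3$. The formula appears to be new. It is a supplement, and the two short proofs do not use it.

Section \ref{s:logit} sets up the notation and states the one lemma needed. Section \ref{s:eigen} presents the main theorem, Section \ref{s:weights} treats the weights, and Section \ref{s:conclusion} closes with some remarks. The proofs are in the Appendix; that of the main theorem consists of \eqref{eq:OU} and Appendices \ref{app:green} and \ref{app:eigen}.

\section{Reweighted Anderson-Darling Tests and the Logit Scale}\label{s:logit}

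\subsection{The test statistics}

Let $U_{(1)}<\dots<U_{(n)}$ be the order statistics of a uniform sample on $(0,1)$, and write $\mu_i=i/(n+1)$ and $v(t)=t(1-t)$. The reweighted Anderson-Darling statistic with weights $w=(w_1,\dots,w_n)$ is
\[
R_n^2(w)=-2\sum_{i=1}^n w_i\,v(\mu_i)\left[\mu_i\ln\frac{U_{(i)}}{\mu_i}+(1-\mu_i)\ln\frac{1-U_{(i)}}{1-\mu_i}\right].
\]
The large-sample theory of \citet{Liu23} is built on its second-order Taylor approximation
\[
r_n^2(w)=\sum_{i=1}^n w_i\Delta_i^2,\qquad \Delta_i=U_{(i)}-\mu_i,
\]
and on the continuous analogue $\int \mathcal B^2(t)\psi(t)\,dt$. Here $\psi$ is a weight function and $\mathcal B$ is the Brownian bridge, the centered Gaussian process with covariance $\min(s,t)-st$.

\subsection{The exponential kernel}

Throughout, $0<\varepsilon<\frac12$ and
\[
x=\ln\frac{t}{1-t},\qquad y=\ln\frac{s}{1-s},\qquad L=\ln\frac{1-\varepsilon}{\varepsilon},
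\]
so that $t\in[\varepsilon,1-\varepsilon]$ corresponds to $x\in[-L,L]$. Then
\begin{equation}\label{eq:OU}
ds=v(s)\,dy\qquad\mbox{and}\qquad
\frac{\min(s,t)-st}{\sqrt{v(s)v(t)}}=e^{-|x-y|/2},
\end{equation}
because for $s\le t$ the ratio equals $\sqrt{s(1-t)/[(1-s)t]}=e^{(y-x)/2}$. Primes will always denote derivatives with respect to $x$. The following lemma records the familiar fact that an exponential kernel is a Green's function; it is proved in Appendix \ref{app:green}.

\begin{lemma}\label{lem:green}
Let $c>0$ and let $m$ be continuous on $[-L,L]$. Then $u(x)=\int_{-L}^L e^{-c|x-y|}m(y)\,dy$ is the unique $C^2$ function on $[-L,L]$ satisfying
\[
c^2u-u''=2cm,\qquad u'(-L)=c\,u(-L),\qquad u'(L)=-c\,u(L).
\]
\end{lemma}

\section{The Eigensystem of the Limiting Kernel}\label{s:eigen}

For the weight function $\psi=1/v^2$, the eigenvalue problem asks for the numbers $\lambda$ and the nonzero functions $f\in L^2[\varepsilon,1-\varepsilon]$ such that
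\begin{equation}\label{eq:eigen}
f(t)=\lambda\int_\varepsilon^{1-\varepsilon}\frac{\min(s,t)-st}{v(s)\,v(t)}\,f(s)\,ds .
\end{equation}
The next theorem contains all the assertions of Theorem 5 of \citet{Liu23} and also lists the eigenvalues in increasing order. Its proof is in Appendix \ref{app:eigen}.

\begin{thm}\label{thm:eigen}
For $k=1,2,\dots$, let $\omega_k$ be the unique positive root of
\begin{equation}\label{eq:phase}
\omega L+\arctan(2\omega)=\frac{k\pi}{2}.
\end{equation}
\begin{enumerate}
\item[\rm(a)] The eigenvalues of \eqref{eq:eigen} are exactly $\lambda_k=\omega_k^2+\frac14$, and each is simple. The $\omega_k$ with $k$ odd are all the positive roots of $\tan(\omega L)=1/(2\omega)$, with eigenfunctions
\[
f_k(t)\propto\frac{1}{\sqrt{t(1-t)}}\cos\left(\omega_k\ln\frac{t}{1-t}\right).
\]
The $\omega_k$ with $k$ even are all the positive roots of $\tan(\omega L)=-2\omega$, with eigenfunctions
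\[
f_k(t)\propto\frac{1}{\sqrt{t(1-t)}}\sin\left(\omega_k\ln\frac{t}{1-t}\right).
\]
\item[\rm(b)] Equation \eqref{eq:eigen} is equivalent to the Sturm-Liouville equation $d^2h/dt^2+\lambda\psi h=0$ for $h=f\psi^{-1/2}$, together with the Robin conditions
\begin{equation}\label{eq:robin}
f(\varepsilon)-2(1-\varepsilon)\dot f(\varepsilon)=0,\qquad
f(1-\varepsilon)+2(1-\varepsilon)\dot f(1-\varepsilon)=0,
\end{equation}
where $\dot f=\frac12\,df/dt$ is the derivative with respect to $2t-1$.
\item[\rm(c)] The $f_k$ are mutually orthogonal in $L^2[\varepsilon,1-\varepsilon]$.
\end{enumerate}
\end{thm}

\begin{remark}
\citet{Liu23} prints \eqref{eq:robin} with primes in place of dots. His proof derives these conditions in the variable $2t-1$, and they must be read in that variable. In terms of $df/dt$, the factor $2$ is absent.
\end{remark}

\begin{remark}
Equation \eqref{eq:phase} gives $(k-1)\pi/(2L)<\omega_k<k\pi/(2L)$ and shows that the cosine and sine types alternate. By the Karhunen-Lo\`eve expansion, $\int_\varepsilon^{1-\varepsilon}\mathcal B^2(t)\psi(t)\,dt$ is distributed as $\sum_k Z_k^2/\lambda_k$ with independent standard normal $Z_k$. Taking expectations yields $\sum_k1/\lambda_k=2L$ exactly.
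\end{remark}

\section{Optimal Weights for Minimum Variance}\label{s:weights}

\subsection{The large-sample case}

Following Section 3.3 of \citet{Liu23}, we minimize $\Var(r_n^2(w))$ with $\sum_i w_iv(\mu_i)$ fixed at a positive value. The Lagrange equations are
\begin{equation}\label{eq:lagrange-n}
\sum_{j=1}^n\Cov(\Delta_i^2,\Delta_j^2)\,w_j\;\propto\; v(\mu_i)\qquad(i=1,\dots,n).
\end{equation}
The limiting optimal weight function is determined in that paper by their continuous version
\begin{equation}\label{eq:lagrange}
\int_0^1\Cov\left(\mathcal B^2(s),\mathcal B^2(t)\right)\psi(s)\,ds=4\gamma\,v(t)
\qquad(\varepsilon\le t\le1-\varepsilon),
\end{equation}
where $\gamma>0$ is a constant. Theorem 4 of \citet{Liu23}, in the sense in which it is established there, is the following statement; see Appendix \ref{app:weight} for the proof.

\begin{thm}\label{thm:weight}
Let $\psi\ge0$ be measurable on $(0,1)$ and continuous on $[\varepsilon,1-\varepsilon]$. If \eqref{eq:lagrange} holds, then $\psi(t)=\gamma/[t(1-t)]^2$ on $[\varepsilon,1-\varepsilon]$. Conversely, the function $\gamma/[t(1-t)]^2$ on $(0,1)$ satisfies \eqref{eq:lagrange} for every $\varepsilon$.
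\end{thm}

\subsection{The finite-sample case}

Theorem \ref{thm:weight} does not by itself say that the minimizers for finite $n$ converge. The next result, proved in Appendix \ref{app:finite}, shows that they do.

\begin{thm}\label{thm:finite}
Let $n\ge3$, put $d_i=(n-5)\,i(n-i)+(n+1)(2n-1)$ for $i=0,\dots,n$, and let
\[
w_i^*=\frac{1}{d_{i-1}d_i}\qquad(i=1,\dots,n).
\]
These weights are positive. Among all real $w$ with a given positive value of $\sum_i w_iv(\mu_i)$, the variance of $r_n^2(w)$ has a unique minimizer, which is proportional to $w^*$. Moreover, as $n\to\infty$,
\[
n^6\,w_i^*\,[\mu_i(1-\mu_i)]^2\to1
\]
uniformly over the indices $i$ with $\mu_i\in[\varepsilon,1-\varepsilon]$.
\end{thm}

\section{Concluding Remarks}\label{s:conclusion}

The weight $1/[t(1-t)]^2$ has a simple meaning. One factor $1/[t(1-t)]$ standardizes the squared Brownian bridge, and the other is the Jacobian of the logit, the time scale on which the standardized bridge is stationary. The eigensystem and the optimal weight function are then the cases $c=\frac12$ and $c=1$ of Lemma \ref{lem:green}.

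Like the two theorems of \citet{Liu23} reproved here, our results concern a fixed $\varepsilon$ and the quadratic form of the statistic. We have not studied the error in replacing $R_n^2(w)$ by $r_n^2(w)$, nor that in letting $\varepsilon$ depend on $n$. In particular, $w^*$ is not claimed to be the exact minimizer for $R_n^2(w)$.

\appendix
\section{Proofs of Theorems}

\subsection{Proof of Lemma \ref{lem:green}}\label{app:green}

Write $u=u_-+u_+$ for the integrals over $y<x$ and $y>x$. Then $u_-'=m-cu_-$ and $u_+'=cu_+-m$, so that
\[
u'=c(u_+-u_-)\qquad\mbox{and}\qquad u''=c^2u-2cm.
\]
The boundary conditions follow from $u_-(-L)=u_+(L)=0$. The difference of two solutions has the form $\alpha e^{cx}+\beta e^{-cx}$. The condition at $-L$ forces $\beta=0$, and the condition at $L$ forces $\alpha=0$. \qed

\subsection{Proof of Theorem \ref{thm:eigen}}\label{app:eigen}

Put $g(x)=\sqrt{v(t)}\,f(t)$. By \eqref{eq:OU}, equation \eqref{eq:eigen} reads
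\[
g(x)=\lambda\int_{-L}^Le^{-|x-y|/2}g(y)\,dy .
\]
The right-hand side is continuous in $x$, so solutions are continuous. By Lemma \ref{lem:green} with $c=\frac12$ and $m=\lambda g$, the equation is equivalent to
\begin{equation}\label{eq:bvp}
g''+\left(\lambda-\tfrac14\right)g=0,\qquad (g-2g')(-L)=0,\qquad (g+2g')(L)=0.
\end{equation}

(a) If $g\ne0$ solves \eqref{eq:bvp}, integration by parts gives
\[
\left(\lambda-\tfrac14\right)\int_{-L}^L|g|^2=\int_{-L}^L|g'|^2+\tfrac12|g(-L)|^2+\tfrac12|g(L)|^2>0.
\]
Hence we may write $\lambda=\omega^2+\frac14$ with $\omega>0$. Let $\theta=\arctan(2\omega)$, so that for every $\varphi$
\begin{equation}\label{eq:shift}
\sin\varphi\pm2\omega\cos\varphi=\frac{\sin(\varphi\pm\theta)}{\cos\theta}.
\end{equation}
The solutions of the differential equation that satisfy the condition at $-L$ form a one-dimensional space. By \eqref{eq:shift}, it is spanned by
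\[
g(x)=\sin(\omega x+\omega L+\theta).
\]
By \eqref{eq:shift} again, this function satisfies the condition at $L$ if and only if $\sin(2\omega L+2\theta)=0$, that is, if and only if \eqref{eq:phase} holds for some integer $k$. The left-hand side of \eqref{eq:phase} increases continuously and strictly from $0$ to $\infty$. So there is exactly one root $\omega_k$ for each $k\ge1$ and none for $k\le0$, and
\[
g_k(x)=\sin\left(\omega_kx+\frac{k\pi}{2}\right).
\]
This is $\pm\cos(\omega_kx)$ for odd $k$ and $\pm\sin(\omega_kx)$ for even $k$. Finally, $\omega L+\theta$ is an odd multiple of $\pi/2$ exactly when $\tan(\omega L)=\cot\theta=1/(2\omega)$, and an even multiple exactly when $\tan(\omega L)=-\tan\theta=-2\omega$.

(b) This is \eqref{eq:bvp} written in the variable $t$. Since $dt/dx=v$ and $(\sqrt v)'=(\frac12-t)\sqrt v$, we have $g'=\sqrt v\,[(\frac12-t)f+2v\dot f]$. Thus
\[
g-2g'=2t\sqrt v\,\bigl[f-2(1-t)\dot f\bigr],\qquad
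g+2g'=2(1-t)\sqrt v\,\bigl[f+2t\dot f\bigr],
\]
and the boundary conditions in \eqref{eq:bvp} are \eqref{eq:robin}. For $h=vf=\sqrt v\,g$, the same rules and $v+(\frac12-t)^2=\frac14$ give
\[
\frac{dh}{dt}=v^{-1/2}\left[g'+\left(\tfrac12-t\right)g\right],\qquad
\frac{d^2h}{dt^2}=v^{-3/2}\left[g''-\tfrac14g\right].
\]
As $\psi h=v^{-3/2}g$, the two differential equations are equivalent as well.

(c) The kernel in \eqref{eq:eigen} is symmetric, so $\lambda_j^{-1}\int f_jf_k\,dt=\lambda_k^{-1}\int f_jf_k\,dt$. For $j\ne k$ the eigenvalues differ, and the integral vanishes. \qed

\subsection{Proof of Theorem \ref{thm:weight}}\label{app:weight}

Centered jointly normal variables satisfy $\Cov(X^2,Y^2)=2\Cov(X,Y)^2$. By \eqref{eq:OU}, the covariance in \eqref{eq:lagrange} is therefore $2v(s)v(t)e^{-|x-y|}$. With $m(y)=v(s)^2\psi(s)$, equation \eqref{eq:lagrange} becomes
\[
\int_{-\infty}^\infty e^{-|x-y|}m(y)\,dy=2\gamma\qquad(|x|\le L).
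\]
The constant $m=\gamma$ is a solution. For any solution $m\ge0$, the range $|y|>L$ contributes $\alpha e^x+\beta e^{-x}$ with finite constants $\alpha$ and $\beta$. The operator $1-d^2/dx^2$ annihilates this contribution. Applying it to both sides and using Lemma \ref{lem:green} with $c=1$, we get $2m=2\gamma$ on $[-L,L]$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}

Write $N=n+1$, $v_i=v(\mu_i)$ and $a_i=i/(N-i)$. We first find the form of the covariance matrix, then check \eqref{eq:lagrange-n} by a telescoping sum.

Let $S_1,\dots,S_N$ be the partial sums of independent standard exponential variables $E_1,\dots,E_N$. The vector $(S_i/S_N)_{i\le n}$ has the law of $(U_{(i)})_{i\le n}$ and is independent of $S_N$ \citep{Pyke65}. In this representation,
\[
S_N\Delta_i=\sum_{k=1}^Nb_{ik}(E_k-1),\qquad b_{ik}=\mathbf 1_{\{k\le i\}}-\mu_i .
\]
Each $E_k$ has variance $1$ and fourth cumulant $6$. Hence $E(S_N^2)E(\Delta_i^2)=Nv_i$ and, for $s=\mu_i\le t=\mu_j$,
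\begin{align*}
E(S_N^4)\,E(\Delta_i^2\Delta_j^2)
&=\sum_kb_{ik}^2\sum_kb_{jk}^2+2\Bigl(\sum_kb_{ik}b_{jk}\Bigr)^2+6\sum_kb_{ik}^2b_{jk}^2\\
&=N^2v_iv_j+2N^2s^2(1-t)^2+6Ns(1-t)\left[(1-2s)(1-t)+st\right]\\
&=v_iv_j\left\{N^2+2N\left[(n-2)\frac{a_i}{a_j}+3a_i+\frac{3}{a_j}\right]\right\}.
\end{align*}
Put $e_i=(n-5)i+3N$ and $p_i=(n-2)a_i+3=e_i/(N-i)$. Since $1/a_j=a_{N-j}$, the last square bracket equals $(p_ip_{N-j}-9)/(n-2)$. Thus
\begin{equation}\label{eq:cov}
\Cov(\Delta_i^2,\Delta_j^2)=v_iv_j\left(\alpha_n\,p_i\,p_{N-j}+\beta_n\right)\qquad(i\le j),
\end{equation}
where $\alpha_n$ and $\beta_n$ depend only on $n$. Apart from the term in $\beta_n$, this is a single-pair matrix in the sense of \citet{GK02}.

From $(i+1)(N-i)=i(n-i)+N$ we obtain the two identities
\begin{equation}\label{eq:poly}
(i+1)d_{i-1}-(i-1)d_i=Ne_i,\qquad (i+1)e_{N-i}+(n-i)e_i=2d_i .
\end{equation}
Also $d_i\ge N(2n-1)-n^2/2>0$ for $n\ge3$, so $w_i^*>0$. Let $A_i=i(i+1)/d_i$. The first identity in \eqref{eq:poly} says that $N^3p_iv_iw_i^*=A_i-A_{i-1}$. Because $d_{n-i}=d_i$, the product $v_jw_j^*$ is unchanged under $j\mapsto N-j$. Therefore, by telescoping and the second identity,
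\begin{align*}
N^3\Bigl[p_{N-i}\sum_{j\le i}p_jv_jw_j^*+p_i\sum_{j>i}p_{N-j}v_jw_j^*\Bigr]
&=p_{N-i}A_i+p_iA_{n-i}\\
&=\frac{(i+1)e_{N-i}+(n-i)e_i}{d_i}=2 .
\end{align*}
This does not depend on $i$, so \eqref{eq:cov} shows that $w^*$ satisfies \eqref{eq:lagrange-n}.

Let $w$ be the multiple of $w^*$ that meets the constraint. Any competitor is $w+z$ with $\sum_iz_iv_i=0$. By \eqref{eq:lagrange-n}, $r_n^2(w)$ and $r_n^2(z)$ are uncorrelated, and so
\[
\Var(r_n^2(w+z))=\Var(r_n^2(w))+\Var(r_n^2(z)).
\]
The last term is positive for $z\neq0$, because $r_n^2(z)$ is then a nonconstant polynomial in a random vector with a density. This proves optimality and uniqueness. Finally, both $d_{i-1}/n^3$ and $d_i/n^3$ equal $v_i+O(1/n)$ uniformly in $i$. Since $v_i\ge v(\varepsilon)>0$ for $\mu_i\in[\varepsilon,1-\varepsilon]$, the stated limit follows. \qed

\end{document}
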